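# Disturbance string stable integral control with arbitrarily stiff couplings: the exact role of formation dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when spring–damper formation control with integral action is disturbance string stable if the springs may stiffen without limit, as collision-avoidance barriers do. The agents are double integrators, uniformly anchored to a reference and coupled symmetrically through convex potentials that are at most quadratic near the origin. Suppose that a ball of radius $r$ holds $O(V(r))$ agents, for a regular growth function $V$, and let $\Phi'=\sqrt{V(\Phi)}$, $\Phi(0)=0$. Constant disturbances are rejected, and disturbances of size $D$ cause a peak error of at most $\Phi(CD)$, whatever the number of agents. The whole class of such controllers is disturbance string stable if and only if $\int^\infty dr/\sqrt{V(r)}=\infty$. The gain is quadratic for strings and exponential for planar formations. For three-dimensional formations it is infinite above a finite disturbance level. These orders are attained by identical agents that move in at least two dimensions.

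## 1 Introduction

Vehicle platoons, aerial formations and other multi-agent systems should tolerate disturbances equally well at every size. For platoons this requirement is called string stability [15], and for formations mesh stability [12]. Disturbance string stability (DSS) [3] bounds the largest error of any agent in terms of the largest disturbance on any agent. With constant spacing and only relative measurements, such bounds fail for wide classes of controllers [7,13], so some coupling to a reference is commonly assumed.

The usual sufficient conditions for DSS of nonlinear bidirectional systems rest on contraction [11] or small gain [4]. Silva, Donaire, McFadyen and Ford [14] extended the contraction conditions to controllers with integral action, which reject constant disturbances. These conditions require the slope of the neighbour coupling to be globally bounded and smaller than the contraction rate of each agent. The coupling is therefore not allowed to take over when two vehicles come close.

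Passivity-based designs [1,10] need no such restriction, but they control a sum of energies over all agents. This leaves open whether the energy supplied to many agents can gather in one. Funnel designs provide collision avoidance in a different setting, namely predecessor following with speed-dependent spacing [16].

The main contribution of this paper is to settle this question for symmetric convex springs of arbitrary stiffness, combined with linear damping, uniform anchoring and integral action. The answer depends on the number $V(r)$ of agents within distance $r$ of a point. Theorem 4 bounds the peak error by $\Phi(CD)$. Theorem 7 gives the lower bound $\Phi(cD)$ when the agents move in at least two dimensions and either $V(r)=r$ or $\int^\infty dr/V<\infty$. For large $D$ this yields the following orders.

| Formation | $V(r)$ | Worst peak error over all sizes |
|---|---|---|
| String | $r$ | $\Theta(D^2)$ |
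| Planar | $r^2$ | $e^{\Theta(D)}$ |
| Spatial | $r^3$ | $\infty$ |

Higher dimension is thus harmful here, whereas it improves the coherence of linear formations [2]. The lower bounds concern the worst member of the class and do not say that every spatial formation fails.

The closest mathematical results concern infinite mechanical systems. Fritz and Dobrushin [8] constructed particle dynamics with singular interactions in two dimensions. Concentration of energy in three dimensions is a familiar obstacle in that subject, and Section 4 realises this idea. Buttà and Marchioro [5] treat conservative $d$-dimensional lattices with polynomial potentials of degree $2\sigma$ when $d(\sigma-1)/\sigma<2$, with bounds that grow in time. A barrier in the plane corresponds to their excluded endpoint. Dimension two is also critical in the dissipation estimates of Gallay and Slijepčević [9], who assume a bounded energy density. Weighted energy estimates are standard for damped waves [17], but a fixed exponential weight gives no global bound for our planar formations. The new tool is a convex Lyapunov function that measures the concentration of energy on all scales.

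Section 2 formulates the problem. Section 3 gives the controller conditions and proves the upper bound. Section 4 constructs worst-case formations, and Section 5 concludes.

## 2 Notation and Problem Formulation

### 2.1 Notation

We write $|\cdot|$ for the Euclidean norm and $*$ for convolution on $\mathbb R^n$. A positive function $f$ is *$s$-slow* if $|\ln f(x)-\ln f(y)|\le s|x-y|$. The classes $\mathcal K$ and $\mathcal{KL}$ are the usual ones. Positive constants $c,C$ may change from line to line. They depend only on $n$ and on the constants $k,L,\kappa,\delta$ below, and never on the number of agents.

A *growth function* $V$ equals $1$ on $[0,1]$ and is such that, on $[1,\infty)$, $V(r)/r$ is nondecreasing and $V(r)/r^n$ is nonincreasing. Thus $V(sr)\le s^nV(r)$ for $s\ge1$. Formulas such as $V(r)=r^2$ refer to $r\ge1$. Define

$$I(R)=\int_0^R\frac{dr}{\sqrt{V(r)}},\qquad \Phi=I^{-1},$$

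with $\Phi(s)=\infty$ for $s\ge I(\infty)$. Where $\Phi$ is finite, $\Phi'=\sqrt{V(\Phi)}$. Hence $\Phi$ is convex, and

$$s\le\Phi(s),\qquad C\Phi(s)\le\Phi(Cs)\quad(C\ge1),\qquad s'\Phi'(s)\le\Phi(s+s').\tag{1}$$

For $s\le1$ we have $\Phi(s)=s$. For $s\ge1$, the functions $V=r,r^2,r^3$ give respectively $(s+1)^2/4$, $e^{s-1}$ and $4/(3-s)^2$, the last for $s<3$.

### 2.2 Problem Formulation

Consider $N$ agents with positions $q_i\in\mathbb R^n$ and dynamics

$$m_i\ddot q_i=u_i+\bar w_i+w_i(t).\tag{2}$$

Here $\bar w_i$ is constant, $w_i$ is measurable, and $\|w\|_\infty=\max_i\sup_t|w_i(t)|$ is finite. The desired position is $q_0(t)+\sigma_i$, where $\ddot q_0=0$ and $\sigma_i\in\mathbb R^n$ is a fixed offset. The errors are $p_i=q_i-q_0-\sigma_i$ and $v_i=\dot p_i$. We write $i\sim j$ for neighbours in an undirected graph.

The controller is

$$u_i=h_i+k\zeta_i,\qquad \dot\zeta_i=h_i,\tag{3}$$

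$$h_i=-K_i^{p0}p_i-K_i^{v0}v_i-\sum_{j\sim i}\big[\nabla U_{ij}(p_i-p_j)+K^v_{ij}(v_i-v_j)\big],$$

with $k>0$, $K^v_{ij}=K^v_{ji}$ and $U_{ji}(e)=U_{ij}(-e)$. This is the architecture of [14] with symmetric couplings and with the same signal in the proportional and integral paths. It does not use the values of the masses.

Following the coordinate changes of [6,14], put $\xi_i=\zeta_i+k^{-1}\bar w_i-m_iv_i$. The closed loop becomes

$$m_i\dot v_i=h_i+km_iv_i+k\xi_i+w_i,\qquad \dot\xi_i=-k\xi_i-km_iv_i-w_i.\tag{4}$$

We measure its state by

$$\mathcal Z=\max_i\Big(|p_i|^2+|v_i|^2+|\xi_i|^2+\sum_{j\sim i}U_{ij}(p_i-p_j)\Big)^{1/2}.$$

**Definition (Disturbance String Stability).** A family of closed loops is DSS if there are $\gamma\in\mathcal{KL}$ and $\Gamma\in\mathcal K$ such that every solution of every member satisfies

$$\mathcal Z(t)\le\gamma(\mathcal Z(0),t)+\Gamma(\|w\|_\infty),\qquad t\ge0.$$

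As in [14], the initial term includes the integrator offset. It also includes the spring energy, since a barrier can store arbitrarily much energy at a bounded position error. The problem is to decide when (3) is DSS and to find the order of the best $\Gamma$.

## 3 Controller Design

### 3.1 Sufficient Conditions for Weighted Dissipation

Fix a growth function $V$ and constants $k,L,\kappa,\delta>0$. Let $\mathcal F(V)$ consist of all closed loops, of any size, that satisfy the following conditions.

**C1.** Neighbours satisfy $|\sigma_i-\sigma_j|\le1$. Each closed ball of radius $r\ge1$ contains the offsets of at most $LV(r)$ agents. The masses lie in $[1/L,L]$, and $K_i^{p0},K_i^{v0},K_{ij}^v\in[0,L]$.

**C2.** Each $U_{ij}\ge0$ is convex, with locally Lipschitz gradient, on an open convex set $\Omega_{ij}$. It tends to infinity at every boundary point of $\Omega_{ij}$. The ball $|e|\le\delta$ lies in $\Omega_{ij}$, and $U_{ij}(e)\le L|e|^2$ on this ball.

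**C3.** There are $K^p_{ij}\ge0$ with $U_{ij}(e)\ge K^p_{ij}|e|^2$ such that, for all $z_1,\dots,z_N\in\mathbb R^n$,

$$\sum_iK_i^{p0}|z_i|^2+\sum_{\rm edges}K_{ij}^p|z_i-z_j|^2\ge\kappa\sum_i|z_i|^2,$$

$$\sum_iK_i^{v0}|z_i|^2+\sum_{\rm edges}K_{ij}^v|z_i-z_j|^2\ge\sum_i(\kappa+km_i)|z_i|^2.$$

Condition C2 places no upper bound on a spring outside a small ball. The set $\Omega_{ij}$ may encode a minimum gap in a given direction or a maximum sensing distance.

Condition C3 is the anchoring assumption. It does not require every agent to know the reference. Suppose that each agent is a bounded number of edges away from an informed agent, and that the gains on these edges and at the informed agents are bounded below. Then the Cauchy–Schwarz inequality along the paths gives C3 for small $\kappa$ and $k$.

For a constant $\lambda\in(0,1]$, put $y_i=v_i+\lambda p_i$ and define the local energies and amplitudes

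$$E_i=\frac{m_i}2|y_i|^2+\frac{K_i^{p0}+\lambda^2m_i}2|p_i|^2+\frac{|\xi_i|^2}{2m_i}+\frac12\sum_{j\sim i}U_{ij},\qquad a_i=\sqrt{E_i}.$$

Once $\lambda$ is fixed, $a=\max_ia_i$ satisfies $c\mathcal Z\le a\le C\mathcal Z$.

**Proposition 1 (Weighted Dissipation).** *Under C1–C3 there are constants $\lambda,\theta,c_0,C_0>0$ with the following property. Put $D=C_0\|w\|_\infty$. For almost every $t$, each positive vector $\omega$ with*

$$|\ln\omega_i-\ln\omega_j|\le\frac{\theta}{\max\{1,a_i(t),a_j(t)\}}\quad\text{for all }i\sim j\tag{5}$$

*satisfies*

$$\sum_i\omega_i\dot E_i\le-c_0\sum_i\omega_i(E_i-D^2).\tag{6}$$

*Proof.* Degrees are at most $L$ by C1. Take $\theta\le1$, so that neighbouring weights are comparable. On an edge, write $e=p_i-p_j$, $f=\nabla U_{ij}(e)$, $\bar\omega=(\omega_i+\omega_j)/2$ and $\bar y=(y_i+y_j)/2$. Convexity gives $e\cdot f\ge U_{ij}(e)\ge0$. Define

$$\Pi=\sum_{\rm edges}\bar\omega\,e\cdot f,\qquad \|p\|_\omega^2=\sum_i\omega_i|p_i|^2,\qquad \mathcal N^2=\|p\|_\omega^2+\|v\|_\omega^2+\|\xi\|_\omega^2,$$

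and $(Qv)_i=K_i^{v0}v_i+\sum_{j\sim i}K^v_{ij}(v_i-v_j)$. Differentiation along (4) gives

$$\begin{aligned}\sum_i\omega_i\dot E_i={}&-\lambda\Big(\sum_i\omega_iK_i^{p0}|p_i|^2+\Pi\Big)-\sum_i\omega_i\Big(v_i\cdot(Qv)_i-km_i|v_i|^2+\frac k{m_i}|\xi_i|^2\Big)\\&+\lambda\sum_i\omega_i\Big(m_i|v_i|^2+p_i\cdot\big[(k+2\lambda)m_iv_i-(Qv)_i+k\xi_i\big]\Big)\\&+\sum_i\omega_i\Big(y_i-\frac{\xi_i}{m_i}\Big)\cdot w_i-\mathcal X,\end{aligned}$$

where $\mathcal X=\sum_{\rm edges}(\omega_i-\omega_j)f\cdot\bar y$ is the flux term.

Apply C3 to $z_i=\sqrt{\omega_i}\,p_i$ and to $z_i=\sqrt{\omega_i}\,v_i$. Since $\sqrt{\omega_i/\omega_j}=1+O(\theta)$ on edges,

$$(\kappa-C\theta^2)\|p\|_\omega^2\le\sum_i\omega_iK_i^{p0}|p_i|^2+4\Pi,$$

$$(\kappa-C\theta)\|v\|_\omega^2\le\sum_i\omega_i\big(v_i\cdot(Qv)_i-km_i|v_i|^2\big).$$

For small $\theta$, the first bracket in the derivative is therefore at least $\Pi/2+\kappa\|p\|_\omega^2/16$. The second line is at most $\lambda\kappa\|p\|_\omega^2/32+C\lambda(\|v\|_\omega^2+\|\xi\|_\omega^2)$. Fixing $\lambda$ small, we obtain

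$$\sum_i\omega_i\dot E_i\le-\frac\lambda2\Pi-c\mathcal N^2+C\|w\|_\infty^2\sum_i\omega_i+|\mathcal X|.$$

It remains to bound the flux. For $f\ne0$ and $0\le r\le\delta$, the tangent inequality at $e$, evaluated at $rf/|f|$, gives

$$r|f|\le e\cdot f+Lr^2.\tag{7}$$

Choose $r=4\lambda^{-1}|\ln\omega_i-\ln\omega_j|\,|\bar y|$. Since $|\bar y|\le C\max\{a_i,a_j\}$, condition (5) gives $r\le C\theta\le\delta$ for small $\theta$. Also $|\omega_i-\omega_j|\le\bar\omega|\ln\omega_i-\ln\omega_j|$. Thus (7) yields

$$|\mathcal X|\le\frac\lambda4\Pi+C\theta^2\mathcal N^2.$$

Reduce $\theta$ to absorb the last term. Then (6) follows from $\sum_i\omega_iE_i\le C\mathcal N^2+\Pi$. ∎

The choice $\omega\equiv1$ shows that solutions are bounded, exist for all time and remain in the sets $\Omega_{ij}$. It also shows that each formation rejects constant disturbances. These bounds depend on $N$.

### 3.2 A Multiscale Lyapunov Function

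If amplitudes are at most $M\ge1$, condition (5) allows an exponential weight of width $M/\theta$. From rest this gives only $M^2\le CD^2V(M)$, which is no bound for large $D$ in the plane. We therefore let the weight depend on the state.

Fix $\epsilon\in(0,1]$. It is chosen at the end of the proof of Proposition 3, and until then no constant depends on it. For $l\ge1$, put $r_l=16^{l-1}/\epsilon$ and let $\varphi_l$ be the probability density on $\mathbb R^n$ proportional to $e^{-|x|/r_l}$. We use four facts.

**(K1)** The convolution of $\varphi_l$ with a nonzero finite positive measure is $1/r_l$-slow. This follows from the triangle inequality.

**(K2)** Let $X_0=x,X_1,X_2,\dots$ be random points such that each $(X_l-X_{l-1})/r_l$ has density at most $Ce^{-15|z|/16}$. Then
$$\mathbb E\exp\big(\tfrac23|X_l-x|/r_l\big)\le C.$$
This follows from convexity of the exponential, because $\sum_{m\le l}r_m\le\frac{16}{15}r_l$ and $\frac23\cdot\frac{16}{15}<\frac{15}{16}$.

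**(K3)** We have $c\varphi_l\le\varphi_l*\dots*\varphi_1\le C\varphi_l$. Indeed, the convolution equals $\mathbb E\varphi_l(X_{l-1})$ for a walk from $x$ with step densities $\varphi_m$. It lies between the two values $\varphi_l(x)\mathbb Ee^{\pm|X_{l-1}-x|/r_l}$, so (K2) and Jensen's inequality apply.

**(K4)** For $r\ge1$, summing over shells of width $r$ gives $\sum_ie^{-|x-\sigma_i|/r}\le CV(r)$. Fix $C_1$ such that $\sum_i\varphi_l(x-\sigma_i)\le C_1V(r_l)r_l^{-n}$ for all $x$ and $l$.

Given $B>0$, start from $P_1=1$ and define

$$A_l=B\sqrt{P_lV(r_l)},\qquad\tau_l=C_1A_l^2r_l^{-n}.$$

If $\epsilon r_l/A_l<1/2$, put

$$\eta_l=\epsilon r_l/A_l,\qquad P_{l+1}=(1-\eta_l)P_l,\tag{8}$$

and continue. Otherwise put $J=l$ and $\eta_J=1$, and stop. In this subsection we assume that the recursion stops. Since $V(16r)\ge16V(r)$ for $r\ge1$,

$$A_{l+1}\ge2A_l\quad(l<J),\qquad \eta_l/r_l\le2\epsilon/A_l\quad(l\le J).\tag{9}$$

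For $E\in\mathbb R_+^N$, let $F_0$ be the measure with mass $E_i$ at $\sigma_i$, and define

$$Y_l=\varphi_l*F_{l-1},\qquad F_l=Y_l-\eta_l\min\{Y_l,\tau_l\},\qquad1\le l\le J.\tag{10}$$

Each step averages the energy at scale $r_l$ and discards a fraction $\eta_l$ of the part that is not concentrated. Finally, choose an agent $o$ and a length $\rho\ge16r_J$, and put

$$b(x)=e^{-|x-\sigma_o|/\rho},\qquad\Psi(E)=\int b\,F_J\,dx.$$

The map $y\mapsto y-\eta_l\min\{y,\tau_l\}$ is convex and nondecreasing. Hence $Y_l$, $F_l$ and $\Psi$ are convex and nondecreasing in $E$.

**Proposition 2 (Bounds on the Lyapunov Function).** *With $a_i=\sqrt{E_i}$, the following hold.*

*(i) If $a_i\le B$ for all $i$, then $\Psi(E)=0$.*

*(ii) $\Psi(E)\le CV(\rho)\max_iE_i$.*

*(iii) If $a_i>0$ and $|x-\sigma_i|\le1$, then $\min\{1,\tau_l/Y_l(x)\}\le CA_l^2/a_i^2$ for all $l\le J$.*

*(iv) $E_o\le C(A_J^2+\Psi(E))$.*

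*Proof.* Under the hypothesis of (i), induction and (K4) give
$$Y_l=P_l\,\varphi_l*\dots*\varphi_1*F_0\le\tau_l.$$
Since $\eta_J=1$, we get $F_J=0$.

For (ii), (K3) gives $F_J\le C\varphi_J*F_0$. Now use $\varphi_J*b\le Cb$ and (K4).

We next show that, for a constant $C_2$,

$$a_i\ge C_2A_l\quad\Longrightarrow\quad Y_l(\sigma_i)\ge c\,a_i^2r_l^{-n}.\tag{11}$$

By monotonicity we may set all energies except $E_i$ to zero. Then $Y_m\le Ca_i^2\varphi_m(\cdot-\sigma_i)$ by (K3), so

$$\int\min\{Y_m,\tau_m\}\le\int\sqrt{Y_m\tau_m}\le Ca_iA_m.$$

Expanding (10) gives

$$Y_l=\varphi_l*\dots*\varphi_1*F_0-\sum_{m<l}\eta_m\,\varphi_l*\dots*\varphi_{m+1}*\min\{Y_m,\tau_m\}.$$

By (K3), (9) and $\varphi_l\le Cr_l^{-n}$, we obtain $Y_l(\sigma_i)\ge r_l^{-n}(ca_i^2-Ca_iA_l)$. This proves (11).

Property (iii) follows from (11) and (K1) if $a_i\ge C_2A_l$, and is trivial otherwise.

For (iv), suppose that $a_o/A_J$ exceeds a sufficiently large constant. On the ball of radius $r_J$ about $\sigma_o$, (11) and (K1) give $Y_J\ge ca_o^2r_J^{-n}\ge2\tau_J$. Integrating over this ball gives $\Psi(E)\ge cE_o$. ∎

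The next proposition is the central step. It shows that the weight defined by $\Psi$ becomes flat wherever an amplitude is large, as (5) demands.

**Proposition 3 (Slowly Varying Subgradient).** *There is a constant $\epsilon$ such that the following holds for every $B$ for which the recursion stops. If $\max_ia_i\le\epsilon\rho$, then $\Psi$ has a subgradient $\omega$ at $E$ that is either zero, or positive and satisfies (5).*

*Proof.* Let $\chi_l$ be the indicator of $\{Y_l\le\tau_l\}$ and let $g_l=1-\eta_l\chi_l$. Define

$$W_J=b,\qquad W_{l-1}=\varphi_l*(g_lW_l),\qquad\omega_i=W_0(\sigma_i).$$

For another energy vector $E'$, convexity gives $F_l'-F_l\ge g_l(Y_l'-Y_l)$. Hence
$$\int W_l(F_l'-F_l)\ge\int W_{l-1}(F_{l-1}'-F_{l-1}),$$
and iteration gives

$$\Psi(E')-\Psi(E)\ge\omega\cdot(E'-E).\tag{12}$$

If $g_J=0$ almost everywhere, then $\omega=0$. Otherwise $W_0,\dots,W_{J-1}$ are positive and continuously differentiable. By (K1) and the choice of $\rho$, the function $W_l$ is $1/(16r_l)$-slow for $1\le l\le J$, and $W_0$ is $\epsilon$-slow. Put

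$$\beta_l=\min\{1,\tau_l/Y_l\}^{2/3}.$$

Then $\chi_l\le\beta_l$, and $\beta_l$ is $2/(3r_l)$-slow.

*The top level.* Write $W_{J-1}=G_0-G_1$, where $G_0=\varphi_J*b$ and $G_1=\varphi_J*(\chi_Jb)$. Since $\frac23+\frac1{16}<1$, slowness gives
$$G_1\le C\beta_Jb\le C\beta_JG_0.$$
Where $G_1\le G_0/2$, use $|\nabla W_{J-1}|\le G_0/\rho+G_1/r_J$. Elsewhere use $|\nabla\ln W_{J-1}|\le1/r_J$. In both cases,

$$|\nabla\ln W_{J-1}|\le\frac2\rho+\frac{2G_1}{r_JG_0}\le\frac2\rho+\frac{C\eta_J}{r_J}\beta_J.\tag{13}$$

*The lower levels.* For $l<J$, write $W_{l-1}=\varphi_l*W_l-\eta_l\varphi_l*(\chi_lW_l)$. Differentiate $W_l$ in the first term and the kernel in the second. This gives

$$|\nabla W_{l-1}|\le\varphi_l*\Big(|\nabla W_l|+\frac{\eta_l}{r_l}\chi_lW_l\Big)\le\varphi_l*\Big(g_l|\nabla W_l|+\frac{2\eta_l}{r_l}\chi_lW_l\Big).$$

Define the Markov operator $T_lf=\varphi_l*(g_lW_lf)/W_{l-1}$. Since $g_l\ge1/2$,

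$$|\nabla\ln W_{l-1}|\le T_l\Big(|\nabla\ln W_l|+\frac{4\eta_l}{r_l}\beta_l\Big).\tag{14}$$

*Summation over levels.* Let $X_0=x,X_1,\dots,X_{J-1}$ be the Markov chain with transitions $T_l$. The slowness of $W_l$ gives $W_{l-1}\ge cW_l$. Therefore each normalised increment has conditional density at most $Ce^{-15|z|/16}$. By (K2),

$$\mathbb E\beta_l(X_l)\le C\beta_l(x)\quad(l<J),\qquad\mathbb E\beta_J(X_{J-1})\le C\beta_J(x).$$

Iterating (14) and inserting (13), we find

$$|\nabla\ln W_0(x)|\le\frac2\rho+C\sum_{l\le J}\frac{\eta_l}{r_l}\beta_l(x).$$

Let $a_i>0$ and $|x-\sigma_i|\le1$. By (9) and Proposition 2(iii), the sum is at most

$$C\epsilon\sum_l\frac1{A_l}\min\Big\{1,\frac{A_l}{a_i}\Big\}^{4/3}\le\frac{C\epsilon}{a_i},$$

because the terms decay geometrically on both sides of $A_l=a_i$. Also $2/\rho\le2\epsilon/a_i$.

For $i\sim j$, the segment from $\sigma_i$ to $\sigma_j$ lies within distance one of both ends. Integrating along it, and recalling that $W_0$ is $\epsilon$-slow, gives

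$$|\ln\omega_i-\ln\omega_j|\le\frac{C\epsilon}{\max\{1,a_i,a_j\}}.$$

Choose $\epsilon$ so that $C\epsilon\le\theta$. ∎

### 3.3 String Stable Control with Constant Disturbance Rejection

**Theorem 4 (Size-Independent Estimate).** *Every solution of every closed loop in $\mathcal F(V)$ satisfies*

$$\mathcal Z(t)\le e^{-ct}\,\Phi\big(C\mathcal Z(0)\big)+\Phi\big(C\|w\|_\infty\big),\qquad t\ge0.\tag{15}$$

*In particular, $\mathcal F(V)$ is DSS if $I(\infty)=\infty$.*

*Proof.* We first determine where the recursion stops. At a step given by (8),

$$\sqrt{P_{l+1}}\le\sqrt{P_l}\Big(1-\frac{\eta_l}2\Big)=\sqrt{P_l}-\frac{\epsilon r_l}{2B\sqrt{V(r_l)}}.$$

If the first $j\ge1$ steps are of this kind, then

$$I(r_{j+1})\le r_1+15\sum_{l\le j}\frac{r_l}{\sqrt{V(r_l)}}\le C\sum_{l\le j}\frac{r_l}{\sqrt{V(r_l)}}\le CB.$$

The recursion therefore stops whenever $\Phi(CB)<\infty$. If $J\ge2$, then $r_J\le\Phi(CB)$ and $A_J\le2\epsilon r_J$. If $J=1$, then $A_J\le CB$. By (1), in both cases,

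$$A_J\le\Phi(CB),\qquad r_J\le C+\Phi(CB).\tag{16}$$

We may assume that the right side of (15) is finite. With its constant $C$ large enough, the recursion then stops for every $B$ used below.

Suppose that $B\ge D$ and $\rho\ge\max\{16r_J,\sup_ta(t)/\epsilon\}$. The function $\Psi$ is Lipschitz, so $\Psi(E(t))$ is absolutely continuous. Let $\omega$ be the subgradient of Proposition 3 at time $t$. The function $s\mapsto\Psi(E(s))-\omega\cdot E(s)$ has a minimum at $s=t$. Hence, almost everywhere,

$$\frac d{dt}\Psi(E)=\omega\cdot\dot E\le-c_0\,\omega\cdot(E-D^2\mathbf 1)\le-c_0\Psi(E).\tag{17}$$

The first inequality is (6), and is trivial if $\omega=0$. The second is (12) with $E'=D^2\mathbf 1$, together with Proposition 2(i).

First take $B=\max\{a(0),D\}$, which we may assume positive. Choose $\rho$ using the $N$-dependent bound that follows Proposition 1. Then $\Psi$ vanishes initially, and by (17) it vanishes for all time. Since $o$ is arbitrary, Proposition 2(iv), (16) and (1) give

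$$a(t)\le\Phi\big(C\max\{a(0),D\}\big).$$

This bound does not depend on $N$, and it proves (15) if $a(0)\le D$.

Otherwise $a(t)\le M:=\Phi(Ca(0))$. Take any $B\in(D,a(0)]$ and put $\rho=\max\{16r_J,M/\epsilon\}$. By (16), $V(\rho)\le CV(M)$. Now (17) and Proposition 2(ii),(iv) give

$$a(t)\le\Phi(CB)+Ce^{-c_0t/2}a(0)\sqrt{V(M)}.$$

By (1), $a(0)\sqrt{V(M)}=a(0)\Phi'(Ca(0))\le\Phi((C+1)a(0))$. Let $B\downarrow D$ and use (1) once more to obtain (15). ∎

**Corollary 5 (Platoons and Planar Formations).** *Assume C1–C3. If $V(r)=r$, then*

$$\mathcal Z(t)\le Ce^{-ct}\big(\mathcal Z(0)+\mathcal Z(0)^2\big)+C\big(\|w\|_\infty+\|w\|_\infty^2\big).$$

*If $V(r)=r^2$, then*

$$\mathcal Z(t)\le e^{-ct}\big(e^{C\mathcal Z(0)}-1\big)+e^{C\|w\|_\infty}-1.$$

*Suppose in either case that the potentials come from a fixed finite list. Then bounds on $\mathcal Z(0)$, $\|w\|_\infty$ and $\max_i|\bar w_i|$ give a bound on all control forces and a positive distance from all barriers, independently of $N$.*

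*Proof.* In the two cases, $\Phi(s)\le s+s^2$ and $\Phi(s)\le e^s-1$ respectively. A bound on $\mathcal Z$ confines $p_i-p_j$ to a compact subset of $\Omega_{ij}$, on which $\nabla U_{ij}$ is bounded. Finally, $u_i=h_i+k\xi_i+km_iv_i-\bar w_i$. ∎

The nonlinear gains are due only to the stiffening of the springs. If $U_{ij}(e)\le L|e|^2$ on all of $\mathbb R^n$, then (7) holds for every $r$, and the denominator in (5) can be dropped. The weight $\omega_i=e^{-\theta|\sigma_i-\sigma_o|}$ and (K4) then give $\mathcal Z(t)\le Ce^{-ct}\mathcal Z(0)+C\|w\|_\infty$ in every dimension.

## 4 Worst-Case Formations

We now show that (15) cannot be improved, apart from its constants. Let $n\ge2$. All agents have unit mass and the same gains $K^{p0}>0$ and $K^{v0}>k$, and we take $K^v_{ij}=0$ and $\bar w_i=0$. Each link has potential $\psi(\mathbf t\cdot e)$, where $\mathbf t$ is a unit vector that depends on the link and

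$$\psi(s)=\frac{\max\{s-\delta,0\}^3}{1.01\delta-s},\qquad s<1.01\delta.$$

Conditions C2 and C3 hold for suitable $L$ and $\kappa$. We call a link *slack* when the argument of $\psi$ is at most $\delta$.

The disturbances are built from one manoeuvre. Fix a smooth $\phi\le0$ on $[0,1]$ with

$$\phi(0)=\phi'(0)=\phi(1)=0,\qquad\phi'(1)=1,\qquad\int_0^1\phi=-1/K^{p0}.$$

Consider a coordinate of an agent on which no spring acts, initially in the zero state. A disturbance bounded by $C\alpha$ makes it follow $p=\alpha\phi$. At the end $\zeta=\int h=\alpha$, so $(p,v,\xi)=(0,\alpha,0)$. We call this a *launch* at speed $\alpha$.

### 4.1 Transport of a Pulse

Consider a chain of agents $0,\dots,H$ moving in a plane. To cover trees later, give link $(j,j+1)$ the rescaled potential

$$s_j^2\,\psi\big(\mathbf t_j\cdot(p_j-p_{j+1})/s_j\big),\qquad 0<s_j/\sqrt2\le s_{j+1}\le s_j.\tag{18}$$

**Proposition 6 (Accumulation of Energy).** *There is $c_1>0$ with the following property. Let $\alpha_0>0$, $\alpha_j\ge0$ and $\nu_j^2=\sum_{i\le j}\alpha_i^2$. Suppose that $\alpha_j\le\nu_j/10$ for $j\ge1$ and that*

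$$\sum_{j<H}s_j/\nu_j\le c_1.\tag{19}$$

*Then there are directions $\mathbf t_j$ and disturbances $|w_j|\le C\alpha_j$ for which the solution from the zero state reaches $|v_H|\ge0.99\nu_H$. If $\alpha_j=0$ for all $j\ge1$, then all directions agree and all motion is along that direction.*

*Proof.* Without disturbances, (4) shows that

$$\mathcal H=\sum_j\big(|v_j|^2+K^{p0}|p_j|^2+|\xi_j|^2\big)+2\sum_{\rm links}U$$

is nonincreasing. We add the agents one at a time. For the chain $0,\dots,j$ we construct a time $t_j\ge1$, after which all its disturbances vanish, such that the following hold with $\mathbf t_j=v_j(t_j)/|v_j(t_j)|$.

(a) $\mathbf t_j\cdot p_j\le\delta s_j/4$ on $[0,t_j]$, and $|p_j(t_j)|\le\delta s_j/4$.

(b) If $j\ge1$, link $(j-1,j)$ is slack at $t_j$, and $\mathbf t_{j-1}\cdot\mathbf t_j\ge0.99$.

(c) $\mathcal H(t_j)\le\nu_j^2$ and $|v_j(t_j)|^2\ge\big(1-C_3\sum_{i<j}s_i/\nu_i\big)\nu_j^2$.

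Here $C_3$ is a constant independent of $c_1$. For $j=0$, launch agent $0$ at speed $\alpha_0$ and take $t_0=1$.

Assume (a)–(c) and append agent $j+1$ in the zero state. By (a), this changes nothing before $t_j$. Write $\nu=\nu_j$, $s=s_j$ and $\Delta=\delta s$. After $t_j$, all speeds are at most $\nu$, and all forces other than the spring forces between agents are $O(\nu)$. Within time $2\Delta/\nu$, these other forces change a velocity by $O(s)$. The numerical bounds below hold once $c_1$ is small.

*Flight.* While both of its links are slack, agent $j$ has velocity $v_j(t_j)+O(s)$. By (c), it carries almost all the energy, and every other speed is below $0.01\nu$. Its rear link thus opens at rate at least $0.9\nu$ and stays slack.

By (a), its front link closes after a time between $0.7\Delta/\nu$ and $1.3\Delta/\nu$. The rear link then has clearance at least $0.6\Delta$. It therefore remains slack for a further time $0.3\Delta/\nu$.

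*Collision.* Put $x=\mathbf t_j\cdot(p_j-p_{j+1})-\Delta$ and $\varrho=\Delta/100$. During contact, and within that further time,

$$0\le x<\varrho,\qquad\ddot x=-\tilde U'(x)+O(\nu),\qquad\tilde U(x)=2s^2\psi(\delta+x/s).$$

The quantity $\mathcal E=\dot x^2+2\tilde U(x)$ has derivative $O(\nu^2)$. Hence $\sqrt{\mathcal E}=|v_j(t_j)|+O(s)$. Convexity gives $(2\varrho-x)\tilde U'\ge x\tilde U'\ge\tilde U$, so

$$\frac d{dt}\big[(x-2\varrho)\dot x\big]\ge\frac{\mathcal E}2-O(\varrho\nu)\ge0.4\nu^2.$$

The bracket has absolute value at most $2.2\varrho\nu$. Contact therefore ends within time $0.11\Delta/\nu$, while the rear link is still slack. Let $t_{j+1}$ be its end.

At that time $\dot x=-\sqrt{\mathcal E}$, and momentum balance gives $\mathbf t_j\cdot(v_j+v_{j+1})=|v_j(t_j)|+O(s)$. Consequently

$$\mathbf t_j\cdot v_{j+1}(t_{j+1})=|v_j(t_j)|+O(s).\tag{20}$$

Agent $j+1$ has moved only along $\mathbf t_j$, by at most $0.11\Delta\le\delta s_{j+1}/4$.

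*Added energy.* Superpose on agent $j+1$ a launch at speed $\alpha_{j+1}$ along a unit vector $\mathbf t_j^\perp$ orthogonal to $\mathbf t_j$, ending at $t_{j+1}$. Link $(j,j+1)$ does not depend on this coordinate, so the motion just analysed is unchanged.

The launch adds $\alpha_{j+1}^2$ to both $\mathcal H(t_{j+1})$ and $|v_{j+1}(t_{j+1})|^2$. With (20), this gives (c). The new direction $\mathbf t_{j+1}$ has nonnegative components along $\mathbf t_j$ and $\mathbf t_j^\perp$, the latter at most $0.11$. This gives (b), and it gives (a) because $\phi\le0$.

The result follows from (c) with $j=H$. ∎

### 4.2 Strings and Trees

**Theorem 7 (Matching Lower Bound).** *Let $n\ge2$, and suppose that $V(r)=r$ or $\int_1^\infty dr/V<\infty$. For suitable constants $L,\kappa,c$, the class $\mathcal F(V)$ contains formations of identical agents such that, for every $D>0$,*

$$\sup\,\max_i|v_i(t)|\ge\Phi(cD).$$

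*The supremum is over these formations, all times, and all solutions with zero initial state, $\bar w=0$ and $\|w\|_\infty\le D$.*

*Proof.* Let $\alpha$ be a small constant multiple of $D$, so that launches at speeds up to $10\alpha$ are allowed.

*Strings.* Place the offsets on a line at unit spacing. Take $s_j=1$, $\alpha_0=10\alpha$, and $\alpha_j=\alpha$ for $j\ge1$. Then $\nu_j=\alpha\sqrt{100+j}$, and (19) holds for $H=\lfloor(c_1\alpha/2)^2\rfloor$. The last agent reaches speed at least $c\max\{\alpha,\alpha^2\}$. This proves the claim for $V(r)=r$, where $\Phi(s)\le\max\{s,s^2\}$.

*Construction of the trees.* Now let $\int_1^\infty dr/V<\infty$. Define $R_l\ge1$ by $V(R_l)=2^l$ for $l\ge0$. Then $2^{1/n}R_l\le R_{l+1}\le2R_l$. Let $\ell_l$ be the largest power of two not exceeding $R_l$, so that $\ell_{l+n}\ge2\ell_l$. Comparison with integrals over $[R_l,R_{l+1}]$ gives

$$\sum_l\ell_l2^{-l}<\infty,\qquad\sum_{l<S}\ell_l2^{-l/2}\le CI(R_S).\tag{21}$$

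We use the classical H-tree layout. Let $\mathcal T_0$ be the origin of $\mathbb Z^n$. To form $\mathcal T_{l+1}$, translate two copies of $\mathcal T_l$ by $\pm\ell_l$ along axis $l\bmod n$. Join their roots to a new root at the origin by straight lattice paths.

The two copies are disjoint, since $\mathcal T_l$ extends less than $\ell_l$ from its root along that axis. A joining path meets a copy only at its root. Indeed, all other vertices of $\mathcal T_l$ have a nonzero coordinate along axis $(l-1)\bmod n$, and $n\ge2$. Thus $\mathcal T_S$ is a tree in $\mathbb Z^n$, and we use its vertices as offsets.

*Verification of C1.* In this paragraph constants may depend on $V$. By (21),
$$|\mathcal T_l|=1+\sum_{m<l}2^{l-m}\ell_m\le C2^l.$$
Given a ball of radius $r\ge1$, take the least $l$ with $\ell_l\ge r$. Then $2^l\le V(4r)\le CV(r)$, which settles the case $S\le l$.

If $S>l$, the copies of $\mathcal T_l$ have diameter $O(\ell_l)$ and distinct roots in $\ell_l\mathbb Z^n$. The ball meets only a bounded number of them. All remaining vertices lie on the grid lines of $\ell_l\mathbb Z^n$ and contribute $O(r)$ points. The total is at most $CV(r)$, uniformly in $S$.

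*Reduction to a chain.* Measure height from the leaves. Let $N_j$ be the number of vertices of $\mathcal T_S$ at height $j$, and put $s_j=\sqrt{N_j/N_0}$. The value $s_j=2^{-l/2}$ occurs $\ell_l$ times for each $l<S$, and the root has $s_H=2^{-S/2}$.

Assign unit vectors $\mathbf t_x$ in a fixed plane, starting from the root. An only child inherits the direction of its parent. Two children receive that direction rotated by $\pm45^\circ$. Give the link from $x$ to its parent $x'$ the potential $\psi(\mathbf t_x\cdot(p_x-p_{x'}))$. For $x$ at height $j$,

$$\mathbf t_x\cdot\mathbf t_{x'}=\frac{s_{j+1}}{s_j},\qquad\sum_{y\text{ child of }x'}\mathbf t_y=\frac{s_j}{s_{j+1}}\mathbf t_{x'}.$$

These identities show that every scalar solution $(p_j,\zeta_j,w_j)$ of the chain (18) gives a solution on the tree through

$$(p_x,\zeta_x,w_x)=s_j^{-1}(p_j,\zeta_j,w_j)\,\mathbf t_x.$$

*The peak speed.* Apply Proposition 6 with $\alpha_0=\alpha$ and all other $\alpha_j=0$. Only the leaves are disturbed, and $s_0=1$. By (21), condition (19) holds whenever $I(R_S)\le c_2\alpha$, for a constant $c_2\le0.4$. Since $I(R)\ge R/\sqrt{V(R)}$, the root then reaches speed at least

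$$0.99\,\alpha\,2^{S/2}=0.99\,\alpha\sqrt{V(R_S)}\ge\frac{0.99R_S}{c_2}\ge R_{S+1}.$$

There are three cases.

- If $c_2\alpha\ge I(\infty)$, every $S$ is allowed and the speeds are unbounded.
- If $1\le c_2\alpha<I(\infty)$, the largest allowed $S$ has $R_{S+1}>\Phi(c_2\alpha)$.
- If $c_2\alpha<1$, a single launched agent has speed $\alpha\ge\Phi(c_2\alpha)$.

This proves the claim in all cases. ∎

**Corollary 8 (Exact Criterion).** *Let $V$ be a growth function. The class $\mathcal F(V)$ is DSS for every choice of the constants $k,L,\kappa,\delta$ if and only if*

$$\int_1^\infty\frac{dr}{\sqrt{V(r)}}=\infty.$$

*For $V(r)=r^d$ with $1\le d\le n$, this holds if and only if $d\le2$.*

*Proof.* Sufficiency is Theorem 4. If the integral converges, then $n\ge3$ because $V(r)\le r^n$, and $\int_1^\infty dr/V<\infty$. Theorem 7 with $cD\ge I(\infty)$ gives unbounded speeds from the zero state under disturbances of one fixed size. No gain $\Gamma$ can bound them. ∎

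## 5 Conclusion

For anchored spring–damper formations with integral action, symmetry and convexity can replace the weak-coupling conditions for DSS. Springs of any stiffness, including barriers, are then allowed in all platoons and planar formations. The exact limit is the divergence of $\int dr/\sqrt{V(r)}$. Beyond it, bounded disturbances can give a single agent an arbitrarily large speed as the formation grows, although each finite formation is stable and rejects constant disturbances.

For agents confined to a line we proved the quadratic upper bound but no matching lower bound, since the string example uses lateral motion. It also remains open whether a full cubic lattice with identical isotropic springs can lose DSS. Asymmetric couplings and actuator limits are not covered.
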